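# The Sharp Selective Risk of Recalibrating a Standardized Margin for Every Target

Claude

*Autonomous unpublished manuscript*

## Abstract

Screening campaigns often hold each candidate to its own target. Uncertainty-Normalized Empirical Calibration (UNEC) handles this by recalibrating a standardized-margin cutoff for every target on one labeled sample. We determine what this reuse costs. With $n$ calibration points, $m$ candidates, nominal level $q$ and adjustment $\delta\ge1$, the worst-case selective discovery risk (SDR) is asymptotically
$$\frac{1-K^{-q/\delta}}{1-K^{-1/\delta}},\qquad K=\min\Big\{\frac{m\delta^2}{n},\frac n{\delta^2}\Big\},$$
under a mild growth condition on $K$. The formula is sharp for the excess over $q$, and it is attained in a correctly specified Gaussian location–scale model. For fixed $\delta$, asymptotic control is uniform when $m/n\to0$, but the worst-case false discovery rate tends to one when $m/n\to\infty$. We then give a rule that controls SDR for all $n$, all $m$ and all bounded losses that are nondecreasing in the target. It requires a cutoff supported by $k$ calibration points to have log-likelihood ratio at least $a\log(n/k)+b$. The critical value of $a$ is $3/2$ for standardized margins and $1/2$ for raw margins.

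## 1 Introduction

A screening campaign usually has a small labeled sample and a much larger library of candidates. The candidates need not face the same requirement. An expensive compound may have to be more potent than a cheap one, and different users of one predictive model may ask for different levels of quality. Each candidate then comes with an external target that has no counterpart in the labeled data.

Wang et al. (2026) address this problem with UNEC. For a target $c$, they rank observations by the standardized margin $(\hat\mu-c)/\hat\sigma$ and take the lowest cutoff whose empirical selective risk is at most $q$. A constant $\delta$ can be added to the total loss as a safeguard. With external targets, the calculation is repeated for each candidate on the same calibration sample. They prove SDR control as $n\to\infty$, with the distribution and the number of candidates $m$ held fixed.

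Raw margins $\hat\mu-c$ give the same ranking for every $c$. Standardized margins do not, so each new target gives the calibration sample another chance to look favorable. This leads to our question: *how many tests does recalibrating for every target amount to, and what is the smallest correction that pays for them?*

We answer both parts. The effective number of tests is the quantity $K$ in the abstract, and it determines the worst-case SDR in closed form. A constant adjustment must be as large as $n^{1/2-o(1)}$ to be valid for every $m$. A scale-dependent adjustment is much cheaper. It gives finite-sample control for every $m$, needs only $O(\log n)$ leading calibration successes to make a selection, and has the same limiting cutoffs as UNEC. We also identify its best possible leading constant.

## 2 Background and Related Work

**Problem setup.** We condition on the training stage, so $\hat\mu$ and $\hat\sigma>0$ are fixed measurable functions. The calibration observations $(X_i,Y_i)_{i\le n}$ and test observations $(X_{n+j},Y_{n+j})_{j\le m}$ are i.i.d. copies of $(X,Y)$. Candidate $j$ has a deterministic target $c_j\in\mathbb R$. Random targets independent of the data are covered by conditioning. The score is
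$$Z(x;c)=\frac{\hat\mu(x)-c}{\hat\sigma(x)}.$$
The loss $\ell(x,y,c)\in[0,1]$ is assumed *nondecreasing in $c$*. This includes the binary loss $\mathbf 1\{y<c\}$ and the one-sided sigmoid and capped hinge losses of Wang et al. (2026). An *instance* consists of the law of $(X,Y)$, the fitted functions, the loss and the targets. The level $q\in(0,1)$ is fixed throughout.

For a target–cutoff pair $(c,z)$, define
$$H(c,z)=\{x:Z(x;c)\ge z\},\qquad F(c,z)=\mathbb P\{X\in H(c,z)\},$$
$$Q(c,z)=\mathbb E[\ell(X,Y,c)\mid X\in H(c,z)],$$
with $Q=0$ when $F=0$. Cutoffs $\hat z_j$ computed from the calibration sample give the selection $\widehat S=\{j:Z(X_{n+j};c_j)\ge\hat z_j\}$. Its risk is
$$\mathrm{SDR}=\mathbb E\Bigg[\frac{\sum_{j\in\widehat S}\ell(X_{n+j},Y_{n+j},c_j)}{1\vee|\widehat S|}\Bigg]=\mathbb E\Bigg[\frac{\sum_{j\in\widehat S}Q(c_j,\hat z_j)}{1\vee|\widehat S|}\Bigg].\tag{1}$$
The second equality follows by conditioning on the calibration sample and on $\widehat S$, as in Wang et al. (2026). Under binary loss, SDR is the false discovery rate (FDR).

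Following their Assumption 1, we call a target $c$ *regular* if:

1. $Z(X;c)$ has a continuous distribution;
2. $\mathbb E\,\ell(X,Y,c)>q$, and some $z$ has $F(c,z)>0$ and $Q(c,z)\le q$;
3. the infimum $z^*(c)$ of such $z$ is a limit from the right of cutoffs with $F>0$ and $Q<q$.

A *Gaussian oracle instance* has binary loss and $Y=\mu(X)+\sigma(X)\xi$, where $\xi\sim N(0,1)$ is independent of $X$ and $(\hat\mu,\hat\sigma)=(\mu,\sigma)$. In such an instance the ranking is optimal for every target.

**Conformal selection.** Jin and Candès (2023) control FDR in finite samples with test-specific targets by applying the Benjamini–Hochberg procedure to conformal $p$-values. Bai and Jin (2026) treat bounded losses through $e$-values. Both couple the decisions across the test batch. We study rules that decide on a candidate from its own covariates, its own target and the calibration sample. Our lower bounds concern per-target recalibration and do not apply to those batch procedures.

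**Risk control.** The closest result is Theorem 4 of Wang et al. (2026), which assumes regular targets and fixed $m$. Angelopoulos (2026) bounds the risk of a single empirically chosen selective threshold through its stability. Learn then Test (Angelopoulos et al., 2025) with a Bonferroni correction can cover many targets, at a cost that grows with their number. Uniform bounds on FDR over classes of rules go back at least to Scott et al. (2009). Cieślak and Czyżewski (2026) study the optimism of the best-looking rule in a menu when the goal is to refute feasibility. None of these works gives the worst-case SDR of per-target recalibration or the minimal correction for it.

**Scan statistics and geometry.** Several of our tools are borrowed. Scale-dependent critical values come from multiscale testing (Dümbgen and Spokoiny, 2001; Walther, 2010). The large-deviation calculation in our first lower bound is the one behind the Erdős–Rényi (1970) law and maximal segment scores (Karlin and Altschul, 1990). Lemma 1 is a version, for probability measures, of planar shallow cuttings (Matoušek, 1992; Chan and Tsakalidis, 2016). Peeling with local envelopes follows Giné and Koltchinskii (2006), and Kontorovich and Larsen (2026) use a related localization for half-planes. Our contribution is the resulting sharp description of selective risk.

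## 3 Scale-Adjusted Empirical Calibration

Let $N(c,z)$ be the number of calibration covariates in $H(c,z)$, and let $\bar L(c,z)$ be the average of their losses at target $c$. An *acceptance region* is a measurable set $\mathcal A\subseteq\{1,\dots,n\}\times[0,1]$. The pair $(c,z)$ is *accepted* if $N(c,z)\ge1$ and $(N(c,z),\bar L(c,z))\in\mathcal A$.

> **Algorithm 1: Per-target calibration with acceptance region $\mathcal A$**
>
> **Input:** calibration sample, fitted functions, test covariates, targets.
>
> 1. For each $j$, sort the scores $Z(X_i;c_j)$, $i\le n$, and accumulate the losses $\ell(X_i,Y_i,c_j)$.
> 2. Let $\hat z_j$ be the smallest of these scores for which $(c_j,\hat z_j)$ is accepted, or $+\infty$ if there is none.
>
> **Output:** $\widehat S=\{j:Z(X_{n+j};c_j)\ge\hat z_j\}$.

**Constant adjustment.** The external-target SDR procedure of Wang et al. (2026, Appendices A.2–A.3) is Algorithm 1 with
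$$\mathcal A_\delta=\{(k,v):k(q-v)\ge\delta\},\qquad\delta\ge0.$$
We write $W_{n,m}(\delta)$ for the supremum of its SDR over all instances.

**Scale adjustment.** Let $\mathrm{kl}(v,q)=v\log\frac vq+(1-v)\log\frac{1-v}{1-q}$. For $a,b\ge0$, we propose
$$\mathcal A_{a,b}=\big\{(k,v):v<q,\ \ k\,\mathrm{kl}(v,q)\ge a\log(n/k)+b\big\}.$$
This region does not depend on $m$, and the computational cost is that of UNEC. A cutoff retaining a fixed fraction of the sample needs only a constant amount of evidence.

## 4 Theoretical Guarantees

### 4.1 Worst-case risk under a constant adjustment

Define
$$\rho(\theta)=\frac{1-e^{-q\theta}}{1-e^{-\theta}},\qquad\rho(0)=q,\quad\rho(\infty)=1.$$
This function is increasing, and $\rho(\theta)=q+q(1-q)\theta/2+O(\theta^2)$ near zero.

> **Theorem 1 (Sharp worst-case SDR).** Let $m$ and $\delta\ge0$ depend on $n$. Put $\bar\delta=\delta\vee1$ and $K=\min\{m\bar\delta^2/n,\ n/\bar\delta^2\}$. If $\log K/\log\log(3+\delta)\to\infty$ as $n\to\infty$, then
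> $$\frac{W_{n,m}(\delta)-q}{\rho(\delta^{-1}\log K)-q}\longrightarrow1,$$
> where $\delta^{-1}\log K=\infty$ if $\delta=0$. The same holds when the supremum is restricted to Gaussian oracle instances in which every target is regular.

The two terms in $K$ have a simple interpretation. Up to logarithmic factors, a cutoff that passes by luck involves about $\bar\delta^2$ calibration points. The sample holds $n/\bar\delta^2$ disjoint groups of that size. Each candidate lands in its own target's group with probability about $\bar\delta^2/n$, so at most about $m\bar\delta^2/n$ groups are visited.

For $m=n^\beta$ with $\beta>1$, Theorem 1 gives the following.

| Adjustment | Worst-case SDR |
|---|---|
| $\delta=o(\log n)$ | $1-o(1)$ |
| $\delta=d\log n$, $d>0$ | $\rho(\min\{\beta-1,1\}/d)+o(1)$ |
| $\delta=n^\alpha$, $0<\alpha<1/2$ | $q+(1+o(1))\frac{q(1-q)}2\min\{\beta-1+2\alpha,\,1-2\alpha\}\,n^{-\alpha}\log n$ |

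For example, take $q=0.1$ and $m=n^2$. The limit is about $0.15$ for $\delta=\log n$ and about $0.40$ for $\delta=(\log n)/5$.

The next result locates the transition in $m$ and isolates the role of standardization.

> **Proposition 1 (Test size and raw margins).** There is a constant $C$, depending only on $q$, such that:
>
> 1. $W_{n,m}(\delta)\le q+C\sqrt{m/n}$ for all $n$, $m$ and $\delta\ge0$.
> 2. For each $p_0<1$, a single Gaussian location–scale law has the following property. For every fixed $\delta$, whenever $n\to\infty$ and $m/n\to\infty$, some targets give $\liminf\mathrm{FDR}\ge p_0$ with the oracle score.
> 3. If $\hat\sigma$ is constant, then $\mathrm{SDR}\le q+C/\delta$ for all $n$, $m$ and $\delta>0$.

By part 3, the factor $\log K$ in Theorem 1 is caused by dividing the margin by $\hat\sigma$.

### 4.2 Finite-sample control for any number of targets

> **Theorem 2 (Finite-sample SDR control).** For every $a>3/2$ there is $b=b(a,q)$ such that Algorithm 1 with $\mathcal A_{a,b}$ has $\mathrm{SDR}\le q$ for all $n$, all $m$ and every instance. Over instances with constant $\hat\sigma$, the same holds for every $a>1/2$.
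>
> For a fixed instance with regular targets, $\hat z_j\to z^*(c_j)$ almost surely as $n\to\infty$, and the selection equals that of unadjusted UNEC with probability tending to one.

The guarantee therefore costs no limiting power in the fixed-instance regime of Wang et al. (2026).

Theorem 2 also settles the exponent of a valid constant adjustment. On $\mathcal A_\delta$, Pinsker's inequality gives $k\,\mathrm{kl}(v,q)\ge2\delta^2/k$. Hence $\mathcal A_\delta\subseteq\mathcal A_{2,b}$ when $\delta^2\ge(1+b/2)n$. The proof of the risk bound applies to any subset of $\mathcal A_{a,b}$, so $\delta\ge C\sqrt n$ is valid for all $m$. By Theorem 1, $\delta\le n^\alpha$ with $\alpha<1/2$ is invalid for large $n$. A valid constant adjustment thus needs $n^{1/2-o(1)}$ calibration points above any accepted cutoff, while the scale adjustment needs only $O(\log n)$.

### 4.3 Optimality of the boundary

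The leading constant cannot be improved by changing the shape of the acceptance region.

> **Theorem 3 (The constant $3/2$ is necessary).** Let $\mathcal A^{(n)}$ be acceptance regions that do not depend on $m$. Suppose that, for all large $n$:
>
> 1. $(n,v)\in\mathcal A^{(n)}$ whenever $0\le v\le q-n^{-1/2}\log n$;
> 2. $(k_n,0)\in\mathcal A^{(n)}$, where $\limsup k_n\log\frac1{1-q}\big/\log n<3/2$.
>
> Then, for all large $n$, Algorithm 1 has $\mathrm{FDR}>q$ for some $m$ and some Gaussian oracle instance. If condition 2 holds with $1/2$ in place of $3/2$, the instance can be taken with constant $\sigma$.

For $a<3/2$ and any $b$, the region $\mathcal A_{a,b}$ meets both conditions, with $k_n=1+\lfloor(a\log n+b)/\log\frac1{1-q}\rfloor$. The same reasoning applies to $a<1/2$ with constant $\sigma$. The critical coefficients are therefore $3/2$ and $1/2$.

The constant splits as $1+1/2$. The first part pays for nearly $n$ separate groups of top-ranked observations, as in scan statistics. The second arises because SDR is an expectation. An efficient rule leaves a slack of only about $n^{-1/2}$ on easy targets, so it can afford a gross error only with about that probability.

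## 5 Discussion

Dividing by $\hat\sigma$ makes the ranking optimal for each target under a location–scale model. It also makes the ranking depend on the target, and that dependence is costly even when the model is exactly right. The cost stops growing with $m$ for a geometric reason. Each candidate's score is a line as a function of $c$, and this allows all sets $H(c,z)$ of mass at most $t$ to be covered by $O(1/t)$ sets of mass $O(t)$.

The results have three limitations. First, they are worst-case statements. The unfavorable instances contain many nearly unattainable targets, and they do not conflict with the fixed-$m$ theorem or the simulations of Wang et al. (2026). Second, the constant $b(a,q)$ comes from empirical-process inequalities and is not numerically explicit; we report no experiments. Third, the boundary cases $a=3/2$ and $a=1/2$ remain open, as do interval targets, whose scores are not affine in the target.

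## References

- A. N. Angelopoulos (2026). Conformal risk control for non-monotonic losses. arXiv:2602.20151.
- A. N. Angelopoulos, S. Bates, E. J. Candès, M. I. Jordan and L. Lei (2025). Learn then test: calibrating predictive algorithms to achieve risk control. *Ann. Appl. Stat.* 19.
- T. Bai and Y. Jin (2026). Conformal selective prediction with general risk control. arXiv:2603.24704.
- O. Bousquet (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.* 334.
- T. M. Chan and K. Tsakalidis (2016). Optimal deterministic algorithms for 2-d and 3-d shallow cuttings. *Discrete Comput. Geom.* 56.
- V. Chernozhukov, D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.
- D. Cieślak and A. Czyżewski (2026). The price of choice in selective prediction. arXiv:2610.29067.
- L. Dümbgen and V. Spokoiny (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.* 29.
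- P. Erdős and A. Rényi (1970). On a new law of large numbers. *J. Analyse Math.* 23.
- E. Giné and V. Koltchinskii (2006). Concentration inequalities and asymptotic results for ratio type empirical processes. *Ann. Probab.* 34.
- Y. Jin and E. J. Candès (2023). Selection by prediction with conformal p-values. *JMLR* 24.
- S. Karlin and S. F. Altschul (1990). Methods for assessing the statistical significance of molecular sequence features by using general scoring schemes. *PNAS* 87.
- A. Kontorovich and K. G. Larsen (2026). A fine-grained understanding of uniform convergence for halfspaces. arXiv:2605.06004.
- J. Matoušek (1992). Reporting points in halfspaces. *Comput. Geom.* 2.
- C. Scott, G. Bellala and R. Willett (2009). The false discovery rate for statistical pattern recognition. *Electron. J. Stat.* 3.
- A. W. van der Vaart and J. A. Wellner (1996). *Weak Convergence and Empirical Processes.* Springer.
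- G. Walther (2010). Optimal and fast detection of spatial clusters with scan statistics. *Ann. Statist.* 38.
- R. Wang, T. Bai, Y. Shen, X. Yu, Y. Yang and A. Y. Yang (2026). Power-optimal risk control via standardized margin calibration. arXiv, November 2026.

## Appendix A: Technical Proofs

The positive constants $C$ and $\kappa$ may change from line to line. They may depend on $q$ and on parameters fixed within a proof, but never on $n$, $m$, $b$ or the instance. We write $Pf=\mathbb Ef(X,Y)$.

Let $Q^*=\max_{j\in\widehat S}Q(c_j,\hat z_j)$, with $Q^*=0$ if $\widehat S$ is empty. By (1),
$$\mathrm{SDR}\le\mathbb EQ^*.$$

### A.1 A deviation bound over all targets

We use three published results. In the last two, $\mathcal G$ is a finite class of functions.

**(F1)** (van der Vaart and Wellner, 1996, Theorem 2.6.7.) A VC-subgraph class bounded by $1$ has $L_2(\nu)$ covering number at most $(A/\omega)^V$ at radius $\omega\in(0,1]$, for every probability measure $\nu$. The constants $A\ge e$ and $V\ge1$ depend only on the VC index.

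**(F2)** (Chernozhukov et al., 2014, Corollary 5.1.) Let $\mathcal G$ have envelope $\bar G\le U$. Suppose its covering numbers at radius $\omega\|\bar G\|_{L_2(\nu)}$ are at most $(A/\omega)^V$ for all $\nu$ and $\omega\in(0,1]$. If $s>0$ and $\max_{\mathcal G}Pg^2\le s^2\le P\bar G^2$, then
$$\mathbb E\max_{g\in\mathcal G}\Big|\sum_{i\le n}\{g(X_i,Y_i)-Pg\}\Big|\le C\big(s\sqrt{nVR}+UVR\big),$$
where $R=\log(A\|\bar G\|_{L_2(P)}/s)$ and $C$ is absolute.

**(F3)** (Bousquet, 2002, Theorem 2.3.) Suppose the members of $\mathcal G$ are centered, are bounded by $U$, and have variance at most $s^2$. Then $\Delta=\max_{\mathcal G}\sum_{i\le n}g(X_i,Y_i)$ satisfies, for $\lambda\ge0$,
$$\log\mathbb Ee^{\lambda(\Delta-\mathbb E\Delta)}\le(ns^2+2U\,\mathbb E\Delta)\,\frac{e^{\lambda U}-1-\lambda U}{U^2}.$$

> **Lemma 1 (Covering small upper level sets).** Let $t\in(0,1]$, and let $D$ be a finite set of pairs with $F(c,z)\le t$. There are at most $2/t$ sets $B$, each with $\mathbb P(X\in B)\le3t$, such that every $H(c,z)$ with $(c,z)\in D$ lies in one of them. One set suffices if $\hat\sigma$ is constant or if all pairs have the same $c$.

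*Proof.* In the last two cases the sets $H(c,z)$ are nested, and we take the largest.

In general, let $c^{1}<\dots<c^{r}$ be the first coordinates occurring in $D$. Let $g$ be the convex function whose graph is the lower boundary of the convex hull of $D$. Put $H_i=H(c^i,g(c^i))$. This set contains $H(c^i,z)$ for every $(c^i,z)\in D$.

The point $(c^i,g(c^i))$ is a convex combination of two points $(c',z')$ and $(c'',z'')$ of $D$. Since $Z(x;\cdot)$ is affine, $H_i\subseteq H(c',z')\cup H(c'',z'')$. Hence $\mathbb P(X\in H_i)\le2t$.

Since $Z(x;\cdot)-g$ is concave, $I(x)=\{i:x\in H_i\}$ is a possibly empty interval of integers. Let $w_i$ be the probability that $I(X)$ is nonempty and starts at $i$, so that $\sum_iw_i\le1$. Group the indices by the value of $\lfloor(w_1+\dots+w_i)/t\rfloor$. There are at most $1+1/t\le2/t$ groups. Each is an interval $\{i_0,\dots,i_1\}$ with $w_{i_0+1}+\dots+w_{i_1}<t$.

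For each group, take $B=H_{i_0}\cup\dots\cup H_{i_1}$. If $x\in B$, then either $x\in H_{i_0}$ or $I(x)$ starts in $\{i_0+1,\dots,i_1\}$. Thus $\mathbb P(X\in B)\le2t+t$. ∎

For the rest of this subsection, fix $\varepsilon\in(0,1/2)$, and let $p\in[\varepsilon,1-\varepsilon]$ and $\theta\in(0,1/\varepsilon]$. Constants depend only on $\varepsilon$. Define
$$\Lambda_p(\theta)=\log(1-p+pe^{-\theta}),\qquad\psi(v)=-\theta v-\Lambda_p(\theta),\qquad T=n\theta^2,$$
$$f_{c,z}(x,y)=\psi(\ell(x,y,c))\,\mathbf 1\{x\in H(c,z)\},\qquad M(c,z)=\sum_{i\le n}f_{c,z}(X_i,Y_i).$$
Then $|\psi|\le\theta$ on $[0,1]$, and $M=N\psi(\bar L)$ whenever $N\ge1$.

> **Lemma 2 (Chernoff bound within one covering set).** Let $D$ be a finite set of pairs with $Q(c,z)\ge p$ and $H(c,z)\subseteq B$, where $\mathbb P(X\in B)\le3t$. Suppose that $Tt\le1$, or that $F\ge t/2$ on $D$. Then, for every real $\tau$,
> $$\mathbb P\Big(\max_DM\ge\tau\Big)\le C\exp\{-(1-\varepsilon)\tau-\kappa Tt\}.$$

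*Proof.* **One pair.** Set $\lambda=1-\varepsilon/2$. For $v\in[0,1]$, convexity gives $e^{-\lambda\theta v}\le1-v(1-e^{-\lambda\theta})$. Since $Q\ge p$,
$$\mathbb E\big[e^{\lambda\psi(\ell)}\mid X\in H(c,z)\big]\le\exp\{\Lambda_p(\lambda\theta)-\lambda\Lambda_p(\theta)\}\le1-\kappa_1\theta^2.$$
The last step uses $\Lambda_p(0)=0$ and a positive lower bound for $\Lambda_p''$ on $[0,1/\varepsilon]$. Under either hypothesis of the lemma,
$$\mathbb Ee^{\lambda M(c,z)}\le e^{-\kappa_1TF(c,z)}\le Ce^{-\kappa_1Tt/2}.\tag{2}$$

**A net.** The sets $H(c,z)$ are half-planes in the coordinates $(\hat\mu,\hat\sigma)$. The functions $\psi(\ell(\cdot,\cdot,c))/\theta$ are bounded by $1$ and pointwise ordered in $c$, so their subgraphs form a chain. Both classes have VC index bounded by an absolute constant.

Apply (F1) to both classes under $\nu(\cdot\mid X\in B)$, and take products and differences of the nets. The functions $f_{c,z}$ with $(c,z)\in D$, and their pairwise differences, then satisfy the covering condition of (F2) with envelope $2\theta\mathbf 1_B$ and absolute constants $A,V$.

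Let $\omega\in(0,1)$, to be chosen below. Partition these functions into at most $C_\omega$ cells such that $P(f-f')^2\le\omega^2\theta^2\,\mathbb P(X\in B)$ within each cell. In each cell choose a representative with the largest mean. Define
$$\Delta=\max_{f,f'\text{ in one cell}}\ \sum_{i\le n}\{(f-f')(X_i,Y_i)-P(f-f')\}.$$
Every $M(c,z)$ is at most $M^\circ+\Delta$, where $M^\circ$ is the sum for the representative of its cell.

**The oscillation.** By (F2) and $\theta\le1/\varepsilon$,
$$\mathbb E\Delta\le C\{\sqrt{Tt}+\log(e/\omega)\}.$$
Put $\alpha=(1-\varepsilon)/\lambda\in(1/2,1)$ and $\lambda'=(1-\varepsilon)/(1-\alpha)$. Apply (F3) with $U=4\theta$, noting that $\lambda'U$ is bounded. Using $\sqrt{Tt}\le\omega Tt+1/\omega$, we obtain
$$\log\mathbb Ee^{\lambda'\Delta}\le C(\omega^2Tt+\mathbb E\Delta)\le C\omega Tt+C_\omega,$$
where $C$ does not depend on $\omega$. Hölder's inequality and (2) give
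$$\mathbb Ee^{(1-\varepsilon)(M^\circ+\Delta)}\le\big(\mathbb Ee^{\lambda M^\circ}\big)^{\alpha}\big(\mathbb Ee^{\lambda'\Delta}\big)^{1-\alpha}\le C_\omega e^{-(\kappa_1/4-C\omega)Tt}.$$
Choose $\omega$ with $C\omega\le\kappa_1/8$. Markov's inequality and a sum over the cells finish the proof. ∎

Call $(c,z)$ *misleading* if $c$ is one of the targets, $Q(c,z)\ge p$ and $M(c,z)\ge\tau$.

> **Lemma 3 (Misleading pairs).** For every real $\tau$:
>
> 1. A misleading pair exists with probability at most $C(1+T)e^{-(1-\varepsilon)\tau}$.
> 2. If $\hat\sigma$ is constant, this bound improves to $Ce^{-(1-\varepsilon)\tau}$.
> 3. The probability that $X_{n+j}\in H(c_j,z)$ for some $j$ and some misleading $(c_j,z)$ is at most $C(m/T)e^{-(1-\varepsilon)\tau}$.

*Proof.* For each target, the set $\{z:Q(c,z)\ge p\}$ has a countable subset from which each of its points is a nondecreasing limit. Along such a sequence, the indicators $\mathbf 1\{Z\ge z\}$ at the finitely many data points eventually equal their limits. By monotone convergence, it suffices to treat a finite set of pairs with $Q\ge p$.

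Let $t_i=2^{-i}$, and let $i^*$ be the first $i\ge0$ with $Tt_i\le1$. For $i<i^*$, layer $i$ consists of the pairs with $t_i/2<F\le t_i$. Layer $i^*$ consists of those with $F\le t_{i^*}$. Apply Lemma 1 to each layer and Lemma 2 to each covering set.

For part 3, treat each $j$ separately. One covering set per layer then suffices. It contains $X_{n+j}$ with probability at most $3t_i$, independently of the calibration sample.

Apart from the common factor $Ce^{-(1-\varepsilon)\tau}$, the three probabilities are bounded by
$$\sum_{i\le i^*}t_i^{-1}e^{-\kappa Tt_i},\qquad\sum_{i\le i^*}e^{-\kappa Tt_i},\qquad m\sum_{i\le i^*}t_ie^{-\kappa Tt_i}.$$
If $T\le1$, each sum has one term. Otherwise the numbers $Tt_i$ form a geometric sequence whose smallest member exceeds $1/2$. In both cases the sums are at most $C(1+T)$, $C$ and $Cm/T$, respectively. ∎

### A.2 A Gaussian model with many separate rankings

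Given $q<p<p'<1$, define $\zeta$ and $\eta>0$ by $\Phi(-\zeta)=p$ and $\Phi(-\zeta+3\eta)=p'$, where $\Phi$ is the standard normal distribution function. Consider the Gaussian oracle model with
$$X\sim\mathrm{Unif}[0,1],\qquad\mu(x)=\frac{\zeta-\eta x^2}{3-2x},\qquad\sigma(x)=\frac1{3-2x}.\tag{3}$$
For $s\in[0,1]$,
$$Z(x;\eta s)=\zeta-\eta\{(x-s)^2+3s-s^2\}\in[\zeta-3\eta,\zeta].$$
The target $\eta s$ therefore ranks observations by their distance from $s$. Its conditional loss probability $\Phi(-Z)$ always lies in $[p,p']$.

Let $k\ge1$ and $J\ge1$ be integers, let $\Gamma\ge2$, and suppose $J\le n/(\Gamma k)$. Divide $[0,1]$ into $J$ equal cells. Associate with each cell the target $\eta s$, where $s$ is its midpoint. Its *core* is the concentric interval of length $k/(\Gamma n)$. Call a cell *good* if it contains at least $k$ calibration covariates and its core contains fewer than $k$.

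> **Lemma 4 (Independent chances).** At least $J/2$ cells are good with probability at least $1-16/(\Gamma k)$. For a good cell, the top $k$ calibration observations under its target lie in that cell, and every point of the core scores at least as high as the $k$th. Given the calibration covariates, the top-$k$ loss totals of the good cells are independent, and each is stochastically at most $\mathrm{Bin}(k,p')$.

*Proof.* The count in a cell is binomial with mean at least $\Gamma k$. The count in a core is binomial with mean $k/\Gamma$. By Chebyshev's inequality, each of the two requirements fails with probability at most $4/(\Gamma k)$. Markov's inequality applied to the number of cells that are not good gives the first claim.

In a good cell, the $k$ nearest neighbors of the midpoint lie in the cell, and the $k$th lies outside the core. Different good cells thus use disjoint observations, which gives the remaining claims. ∎

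**Making the targets regular.** Mix into (3) a component of mass $w$ on which $\sigma=1$ and $\mu$ is uniform on $[\mu_0,\mu_0+1]$. Take $\mu_0$ so large that, for every $c\in[0,\eta]$, this component has scores above $\zeta$ and loss probabilities below $q$.

For small $w$, the function $Q(c,\cdot)$ starts above $q$. It decreases continuously and strictly across the interval of original scores, and ends that interval below $q$. Every such target is therefore regular. The mixing changes the SDR by at most $(n+m)w$, which can be made arbitrarily small.

### A.3 Proofs of Theorem 1 and Proposition 1

If $U$ has density proportional to $e^{-\theta u}$ on $[0,1]$, then $\rho(\theta)=\mathbb P(U\le q)$. Hence $\rho'(\theta)=-\mathrm{Cov}(\mathbf 1\{U\le q\},U)$. This derivative is continuous on $[0,\infty)$ and takes values in $(0,1]$. For $0\le\theta_1\le\theta_0<\infty$, it follows that
$$\mathbb EQ^*\le\rho(\theta_1)+\int_{\theta_1}^{\theta_0}\mathbb P\{Q^*\ge\rho(\theta)\}\,d\theta+\mathbb P\{Q^*\ge\rho(\theta_0)\}.\tag{4}$$

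When $p=\rho(\theta)$, we have $\Lambda_p(\theta)=-q\theta$ and $\psi(v)=\theta(q-v)$. Every pair accepted by $\mathcal A_\delta$ then has $M\ge\theta\delta$. For any fixed $\theta_0$ and all sufficiently small fixed $\varepsilon$, Lemma 3 gives
$$\mathbb P\{Q^*\ge\rho(\theta)\}\le C\min\Big\{1+n\theta^2,\frac m{n\theta^2}\Big\}e^{-(1-\varepsilon)\theta\delta},\qquad0<\theta\le\theta_0.\tag{5}$$
If $\hat\sigma$ is constant, the minimum may be replaced by $1$.

*Proof of Theorem 1.* The growth condition implies $K\to\infty$. Write $h=\delta^{-1}\log K$. By passing to subsequences, we may assume $h\to h_\infty\in[0,\infty]$. If $h_\infty<\infty$, then
$$\delta\to\infty,\qquad1/\delta=o(h),\qquad\rho(h)-q\ge\kappa_0h,\tag{6}$$
where $\kappa_0>0$ depends only on $q$ and $h_\infty$. Fix $\gamma\in(0,1/6)$. All estimates below hold for large $n$.

**Upper bound.** If $h_\infty=\infty$, the bound $W_{n,m}\le1$ suffices. Otherwise take $\theta_0=2h_\infty+1$, $\theta_1=h/(1-3\gamma)$ and a small $\varepsilon\le\gamma$. For $\theta\in[\theta_1,\theta_0]$ we have $\theta\delta\ge1$, so the minimum in (5) is at most $2K(\theta\delta)^2$. Thus
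$$\mathbb P\{Q^*\ge\rho(\theta)\}\le CKe^{-(1-2\gamma)\theta\delta}.$$
The integral in (4) is at most $C/\delta$, and the last term is at most $Ce^{-\delta/2}$. Also $\rho(\theta_1)\le\rho(h)+6\gamma h$. Therefore
$$W_{n,m}(\delta)\le\rho(h)+6\gamma h+o(h).$$
Use (6) and let $\gamma\downarrow0$.

**Lower bound: parameters.** If $h_\infty<\infty$, put $h'=h$. Otherwise let $h'$ be any fixed positive number. Set
$$\delta'=\frac{\log K}{h'},\qquad\theta=(1-3\gamma)h',\qquad p'=\rho(\theta),\qquad p=\rho((1-4\gamma)h').$$
Then $\delta'\to\infty$ and $\bar\delta\le\delta'\le C\bar\delta\log K$. We use model (3) with these values of $p$ and $p'$.

**Lower bound: one cell.** Let $I_1,I_2,\dots$ be i.i.d. Bernoulli$(p')$, and let $\varphi(u)=\log\mathbb Ee^{u(q-I_1)}$. We have $\varphi(0)=\varphi(\theta)=0$, and $\varphi''$ lies between positive constants on $[0,\theta]$. Hence
$$d:=\varphi'(\theta)=\theta^{-1}\int_0^\theta u\,\varphi''(u)\,du\asymp\theta.$$
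Choose $k=\lceil(1+\gamma)\delta'/d\rceil$. Then $k\asymp\delta'/h'=\delta'^2/\log K$, which gives
$$\min\{n/k,\ mk/n\}\ge\kappa K/\log K.\tag{7}$$

Let $S=\sum_{i\le k}(q-I_i)$. Under the tilted law with density $e^{\theta S}$, the variable $S$ has mean $kd\in[(1+\gamma)\delta',(1+\gamma)\delta'+1]$. Its variance is at most $k=o(\delta'^2)$. By Chebyshev's inequality, it lies in $[\delta',(1+2\gamma)\delta'+1]$ with tilted probability at least $1/2$. Undoing the tilt gives
$$\pi:=\mathbb P(S\ge\delta)\ge\tfrac12e^{-\theta\{(1+2\gamma)\delta'+1\}}\ge\kappa K^{-(1-\gamma)}.\tag{8}$$

**Lower bound: many cells.** Take $\Gamma=K^{\gamma/3}$ and $J=\min\{m,\lfloor n/(\Gamma k)\rfloor\}$. By (7), $J\ge1$. Distribute the $J$ cell targets among the candidates so that each is used at least $r=\lfloor m/J\rfloor$ times.

Condition on the calibration covariates. By Lemma 4, a good cell has its top-$k$ cutoff accepted with probability at least $\pi$. Independently, one of its candidates lands in its core with probability at least $\frac12\min\{1,rk/(\Gamma n)\}$. When both events occur, that candidate is selected. These events are independent across good cells. Since $Jr\ge m/2$ and $k\le n$,
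$$\mathbb P(\widehat S=\emptyset)\le\frac{16}{\Gamma k}+\exp\Big(-\frac{\pi}{8\Gamma}\min\Big\{\frac nk,\frac{mk}n\Big\}\Big)\le\frac{16}{\Gamma k}+\exp(-K^{\gamma/2}),$$
where the last step uses (7) and (8).

The first term is $o(h')$ because $kh'\asymp\delta'\to\infty$. The second is clearly $o(h')$ when $h'$ is fixed. When $h'=h$, the growth condition makes it at most $1/(3+\delta)=o(h)$. By (1),
$$\mathrm{FDR}\ge p\,\mathbb P(\widehat S\ne\emptyset)\ge\rho(h')-4\gamma h'-o(h').$$
Let $\gamma\downarrow0$, using (6) if $h_\infty<\infty$. If $h_\infty=\infty$, then let $h'\to\infty$. The mixture in Appendix A.2 gives the same lower bound with regular targets. ∎

*Proof of Proposition 1.* Use (4) with $\theta_1=0$ and $\theta_0=1$.

For part 1, we may assume $m\le n$. By (5), the excess over $q$ is at most
$$\int_0^1\min\{1,Cm/(n\theta^2)\}\,d\theta+Cm/n\le C\sqrt{m/n}.$$

For part 3, the excess is at most $C\int_0^1e^{-\theta\delta/2}\,d\theta+Ce^{-\delta/2}\le C/\delta$.

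In part 2, we have $K\to\infty$ and $h_\infty=\infty$. In the preceding lower bound, fix $\gamma$ and choose $h'$ so that $p\ge p_0$. Model (3) then depends on none of $n$, $m$ and $\delta$, and $\mathbb P(\widehat S=\emptyset)\to0$. ∎

### A.4 Proof of Theorem 2

Assume $b\ge1$, and put $u_n=q(1-q)/(2\sqrt n)$ and $\bar u=(1-q)/2$. We will show that, for some $\alpha>1/2$ and every $u\in\{-u_n\}\cup[0,\bar u]$,
$$\mathbb P(Q^*\ge q+u)\le Ce^{-b/2}(nw^2)^{-\alpha},\qquad w=\max\{u,u_n\}.\tag{9}$$
This suffices for the risk bound. Indeed, (9) gives
$$\mathbb E(Q^*-q)_+\le\int_0^{\bar u}\mathbb P(Q^*\ge q+u)\,du+\mathbb P(Q^*\ge q+\bar u)\le Ce^{-b/2}n^{-1/2},$$
$$\mathbb E(q-Q^*)_+\ge u_n(1-Ce^{-b/2}).$$
For $b$ large in terms of $a$ and $q$, the second quantity exceeds the first. Hence $\mathrm{SDR}\le\mathbb EQ^*\le q$.

To prove (9), set $p=q+u\in[q/2,(1+q)/2]$ and fix a small $\gamma>0$. Consider any $(k,v)\in\mathcal A_{a,b}$, and write $y=k\,\mathrm{kl}(v,p)$.

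**Step 1: moving from $q$ to $p$.** Since $1\le k\,\mathrm{kl}(v,q)\le n(q-v)^2/\{q(1-q)\}$, we have $q-v\ge2u_n$. Hence $p-v\ge w$.

If $u\ge0$, then $y\ge k\,\mathrm{kl}(v,q)$. If $u=-u_n$, Pinsker's inequality gives
$$k\,\mathrm{kl}(v,q)-y=k\int_p^q\frac{r-v}{r(1-r)}\,dr\le C\sqrt k\,(q-v)\le\gamma k\,\mathrm{kl}(v,q)+C.$$
In both cases,
$$y\ge(1-\gamma)\{a\log(n/k)+b\}-C.\tag{10}$$

**Step 2: choosing a tilt from a grid.** The function $G(\theta)=-\theta v-\Lambda_p(\theta)$ is concave and vanishes at zero. Its derivative is $p_\theta-v$, where $p_\theta=pe^{-\theta}/(1-p+pe^{-\theta})$. It increases to $\mathrm{kl}(v,p)$ at the point $\theta_v\in(0,\infty]$ with $p_{\theta_v}=v$.

Choose a constant $\theta_0$ such that $p_{\theta_0}\le p/2$ and $\int_{\theta_0}^\infty p_\theta\,d\theta\le\gamma p^2/2$ for all $p$ in the above range. Let $\theta'=\min\{\theta_v,\theta_0\}$. Then
$$G(\theta')\ge(1-\gamma)\,\mathrm{kl}(v,p),\qquad\theta'\asymp p-v.$$
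For the first claim, $\theta_v>\theta_0$ forces $v\le p/2$, and hence $\mathrm{kl}(v,p)\ge p^2/2$. For the second, $-dp_\theta/d\theta$ lies between positive constants on $[0,\theta_0]$, and $(p-v)/2\le p-p_{\theta'}\le p-v$.

Pick $\theta$ in the grid $\{\theta_0(1-\gamma)^i:i\ge0\}$ with $(1-\gamma)\theta'\le\theta\le\theta'$. Concavity and Pinsker's inequality give
$$kG(\theta)\ge(1-\gamma)^2y,\qquad\theta\ge\kappa w,\qquad y\ge\kappa k\theta^2.$$
The last inequality implies $\log(n/k)\ge\log(n\theta^2)-\log y-C$. Substitute this into (10) and use $a\log y\le\gamma y+C$. We obtain
$$kG(\theta)\ge\tau_\theta:=\frac{(1-\gamma)^3}{1+\gamma}\{a\log(n\theta^2)+b\}-C.$$

**Step 3: summing over the grid.** If $Q^*\ge p$, some accepted pair has $Q\ge p$. By Step 2, it is misleading at level $\tau_\theta$ for some grid value $\theta\ge\kappa w$. For these values, $n\theta^2$ is bounded below by a positive constant.

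Apply Lemma 3 with a sufficiently small $\varepsilon\le\gamma$, and put $\chi=(1-\varepsilon)(1-\gamma)^3/(1+\gamma)$. Then
$$\mathbb P(Q^*\ge p)\le Ce^{-\chi b}\sum_{\text{grid }\theta\ge\kappa w}(n\theta^2)^{1-\chi a}.$$
When $a>3/2$, we can choose $\gamma$ so that $\chi\ge1/2$ and $\alpha:=\chi a-1>1/2$. Summing the geometric series proves (9).

For constant $\hat\sigma$, part 2 of Lemma 3 changes the exponent to $-\chi a$. We then take $\alpha=\chi a$, which can be made larger than $1/2$ whenever $a>1/2$.

**Limiting cutoffs.** Fix an instance and a regular target $c$. Theorem 4 of Wang et al. (2026) states that the unadjusted cutoff converges almost surely to $z^*(c)$. Since $\mathcal A_{a,b}\subseteq\mathcal A_0$, our cutoff is at least as large, so $\liminf\hat z\ge z^*(c)$.

Conversely, take $z>z^*(c)$ with $F(c,z)>0$ and $Q(c,z)<q$. Regularity gives $F(c,z)<1$, so there is eventually a largest calibration score not exceeding $z$. Using it as the cutoff adds at most one observation to those in $H(c,z)$. Its statistics therefore satisfy $k/n\to F(c,z)$ and $v\to Q(c,z)$ almost surely.

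Now $k\,\mathrm{kl}(v,q)$ grows linearly while $a\log(n/k)+b$ stays bounded. This cutoff is eventually accepted, so $\limsup\hat z\le z$. Regularity allows $z\downarrow z^*(c)$.

Both procedures thus have the same limiting cutoffs. Since $m$ is fixed and the score distributions are continuous, their selections agree with probability tending to one. ∎

### A.5 Proof of Theorem 3

By condition 2, we can fix $q<p<p'<1$ and $a'\in(1,3/2)$ such that $(1-p')^{k_n}\ge n^{-a'}$ for all large $n$. Use model (3) and the cell targets of Lemma 4, with $k=k_n$, $\Gamma=32$ and $J=\lfloor n/(32k_n)\rfloor$.

Let $E$ be the event that some cell target has a finite cutoff. This event depends only on the calibration sample. It occurs whenever a good cell has $k_n$ leading losses equal to zero. Since $k_n=O(\log n)$, Lemma 4 gives
$$\mathbb P(E)\ge\tfrac12\big\{1-(1-n^{-a'})^{J/2}\big\}\ge\kappa\,n^{1-a'}/\log n.$$
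With $d_n=n^{-1/2}\log n$, it follows that $\mathbb P(E)/d_n\to\infty$.

Assign $r$ candidates to each cell target. Add one further candidate with a target $c_0$ satisfying $\mathbb P(Y<c_0)=q-2d_n$. By Hoeffding's inequality, the full-sample average loss at $c_0$ exceeds $q-d_n$ with probability at most $1/n$. Otherwise, condition 1 makes the cutoff for $c_0$ equal to the smallest calibration score. The further candidate falls strictly below that score with probability at most $1/(n+1)$. It is therefore selected with probability at least $1-2/n$.

Hold $n$ fixed and let $r\to\infty$. On $E$, some cell target almost surely has $F(c,\hat z)>0$. The number of selections with cell targets then tends to infinity, and each has conditional risk at least $p$. Off $E$, only the further candidate can be selected, and its loss is independent of $E$. Consequently,
$$\liminf_{r\to\infty}\mathrm{FDR}\ge p\,\mathbb P(E)+(q-2d_n)\{1-\mathbb P(E)\}-\frac2n\ge q+(p-q)\mathbb P(E)-2d_n-\frac2n.$$
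The right-hand side exceeds $q$ for all large $n$, so some finite $r$ gives $\mathrm{FDR}>q$.

If condition 2 holds with $1/2$, choose $q<p<p'$ and $a'<1/2$ with $(1-p')^{k_n}\ge n^{-a'}$. Keep $X\sim\mathrm{Unif}[0,1]$, take $\sigma=1$ and $\mu(x)=\zeta-3\eta x$, and replace the cell targets by the single target $0$. Its conditional loss probabilities lie in $[p,p']$, so $\mathbb P(E)\ge n^{-a'}$. Again $\mathbb P(E)/d_n\to\infty$, and the same argument applies. ∎
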